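\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{thm-restate}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{question}[theorem]{Question}
\newtheorem{dfn}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\E}{\mathbb E}
\newcommand{\calP}{\mathcal P}
\newcommand{\calB}{\mathcal B}
\newcommand{\hPhi}{\widehat\Phi}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Id}{\mathrm{Id}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{Learning low-degree quantum channels beyond Pauli sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}
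\maketitle

\begin{abstract}
We study how many queries are needed to learn an $n$-qubit channel of Pauli degree $d$ to $\ell_2$-error $\eps$. The previous $n$-independent bound, due to Arunachalam, Dutt, Escudero Guti\'errez and Palazuelos, is $(d^d/\eps)^{O(d)}$. We prove that $(i)$ degree-$d$ channels can be learned with $(d^d/\eps)^{O(\sqrt d)}$ queries, $(ii)$ the same holds for degree-$d$ unitaries, and $(iii)$ the exponent $\sqrt d$ is optimal for learners that tolerate a high-degree weight inversely polynomial in their number of queries. Our bound is smaller than the number of Pauli coefficients that a good approximation may need to have. The main technical contribution is a structure theorem: the dominant Kraus operators of a low-degree channel are close to a small space that is built from products of lower-degree polynomials.
\end{abstract}

\section{Introduction}
Low-degree polynomials have been a basic tool of learning theory since the work of Linial, Mansour and Nisan~\cite{LMN}. Eskenazis and Ivanisvili~\cite{EI} observed that, by the Bohnenblust-Hille (BH) inequality, a bounded low-degree polynomial is close to a \emph{sparse} one. A learner can then look for the few large coefficients and ignore the others. This idea was carried over to quantum observables in~\cite{HCP,VZ}, and to channels and unitaries by Arunachalam, Dutt, Escudero Guti\'errez and Palazuelos~\cite{ADEP}. The latter showed that degree-$d$ channels and unitaries on any number of qubits can be learned to $\ell_2$-error $\eps$ from
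\begin{equation}\label{eq:old}
\exp\big(\widetilde O(d^2+d\log(1/\eps))\big)
\end{equation}
queries. To our knowledge, this is still the best $n$-independent bound for channels. Later algorithms such as that of Honjani and Heidari~\cite{HH} assume that the Pauli spectrum is nearly sparse or has small $\ell_1$-norm.

Recent work shows that sparsity cannot give more. Although the BH constants of the Boolean cube grow only polynomially~\cite{Iva}, Slote constructed degree-$d$ unitaries with $\exp(\Omega(d^2))$ non-zero Pauli coefficients, all of the same modulus (see~\cite[Section~4, Theorem~2]{SVZ}). Any constant-error approximation of such a unitary, or of its channel, has $\exp(\Omega(d^2))$ terms. Similarly, some channels need $(1/\eps)^{\Omega(d)}$ terms.\footnote{This uses the Forrelation polynomials from the same construction. Let $H$ be the $L\times L$ Hadamard unitary, and let $\mathsf Z_1,\dots,\mathsf Z_k$ be $L\times L$ diagonal matrices whose entries are the operators $\sigma_3$ on $kL$ distinct qubits. The entries of $H\mathsf Z_1\cdots H\mathsf Z_k(1,\dots,1)^{\mathsf T}/\sqrt L$ are the Kraus operators of a degree-$2k$ channel with $L^{2k-1}$ non-zero coefficients, each of modulus $L^{-k}$. If $L\le 1/(2\eps^2)$, an $\eps$-approximation has to keep half of them.} So both terms in~\eqref{eq:old} are unavoidable for a learner that spends a query on each coefficient it outputs. This leads to the following question.

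\begin{quote}
\centering
\emph{Can a low-degree channel be learned with far fewer queries than it has significant Pauli coefficients?}
\end{quote}
We show that it can. We first describe the structural result behind this, and then its consequences.

\subsection{Technical contribution: A product structure theorem}
We identify the Pauli string $\sigma_x$ with the monomial $\prod_{i:x_i\neq0}u_{i,x_i}$ in commuting variables. To a channel $\Phi$ we attach a seminorm $\norm{\cdot}_\Phi$ on polynomials. It bounds the correlation of a polynomial with the Kraus operators of $\Phi$, and it can be estimated by querying $\Phi$. Given a space $W$ spanned by homogeneous multilinear polynomials, let $W^+$ be obtained by adding the multilinear parts of products of two elements of $W$. Our main technical result, Theorem~\ref{theo:structure}, says the following for every degree-$d$ channel and every $1\le m\le d/2$.

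\begin{quote}
Suppose that $W$ contains all multilinear monomials of degree at most $d/(2m)$. If $\norm{\cdot}_\Phi$ is at most $(\eps/d^d)^{Cm}$ on the unit vectors of $W^+$ orthogonal to $W$, then it is at most $\eps$ on \emph{all} unit vectors orthogonal to $W$.
\end{quote}
Here $C$ is a universal constant. In other words, as long as $W$ misses a significant direction of $\Phi$, progress can be made by searching $W^+$, whose dimension is only quadratic in that of $W$.

The guiding idea is that a polynomial $h$ that is uncorrelated with products behaves like a Gaussian. This comes from the fourth moment theorem~\cite{NP}, and is related to the decompositions of polynomials of Kane~\cite{Kane} and of De and Servedio~\cite{DS}. We do not use those results, whose dependence on the degree is too weak for us. Instead, we test the identity $\sum_\mu K_\mu^*K_\mu=\Id$ for the Kraus operators against the formal power series $e^h$, in the spirit of sum-of-squares lower bounds~\cite{BHKKMP}. Markov's inequality for polynomials then bounds the error terms by a fraction of the quantity being estimated.

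\subsection{Result 1: Learning channels}
An $n$-qubit channel has a Pauli expansion
\[
\Phi(\rho)=\sum_{x,y\in\{0,1,2,3\}^n}\hPhi(x,y)\,\sigma_x\rho\,\sigma_y .
\]
Writing $|x|$ for the number of non-zero entries of $x$, we say that $\Phi$ has degree $d$ if $\hPhi(x,y)=0$ whenever $|x|+|y|>d$. The $\ell_2$-norm is given by $\norm{\Phi}_2^2=\sum_{x,y}|\hPhi(x,y)|^2$. We use the model of~\cite{BY,ADEP}, where a query applies $\Phi$ to $n$ qubits of a state prepared by the learner. An algorithm $(\eps,\delta)$-learns $\Phi$ if, with probability at least $1-\delta$, it outputs a classical description of a superoperator within $\ell_2$-distance $\eps$ of $\Phi$. Throughout, $d\ge2$ and $\eps,\delta\in(0,1/2)$.

\begin{restatable}{theorem}{learnchannels}\label{theo:channels}
Degree-$d$ channels on $n$ qubits can be $(\eps,\delta)$-learned in $\ell_2$-distance with
\[
\exp\Big(O\big(d^{3/2}\log d+\sqrt d\,\log(1/\eps)\big)\Big)\cdot\log(1/\delta)
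\]
queries.
\end{restatable}

This improves both terms of~\eqref{eq:old}. For constant $\eps$, a $\mathrm{poly}(n)$ number of queries now suffices up to degree $(\log n)^{2/3-o(1)}$, instead of $(\log n)^{1/2-o(1)}$. As in~\cite{ADEP}, the learner only measures single copies of the state $\hPhi$, each of which costs one query. It proceeds as follows.
\begin{enumerate}
\item Sample from the diagonal of $\hPhi$ to find a set of $(2^d/\eps)^{O(1)}$ relevant qubits.
\item Let $W$ be the span of the monomials of degree $O(\sqrt d)$ on those qubits.
\item Estimate $\norm{\cdot}_\Phi$ on $W^+$. If some direction orthogonal to $W$ is not negligible, add it to $W$ and repeat.
\item Do tomography of $\hPhi$ compressed to $W$.
\end{enumerate}
A trace bound limits the number of rounds, and Theorem~\ref{theo:structure} shows that little is lost in the compression. The vectors in $W$ are typically dense in the Pauli basis, which is how the algorithm gets around the examples above. Building a subspace from products of smaller ones is familiar from matrix product state tomography~\cite{Cramer} and the hierarchical singular value decomposition~\cite{Gra}. There a low-rank structure is assumed, whereas we have to derive one from the degree bound.

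\subsection{Result 2: Learning unitaries}
A unitary $U=\sum_x\widehat U(x)\sigma_x$ has degree $d$ if $\widehat U(x)=0$ for $|x|>d$. Following~\cite{ADEP}, the learner may apply $U$ and controlled-$U$, and its error is the Euclidean distance between the vectors of Pauli coefficients.

\begin{restatable}{theorem}{learnunitaries}\label{theo:unitaries}
Degree-$d$ unitaries on $n$ qubits can be $(\eps,\delta)$-learned in $\ell_2$-distance with $\exp(O(d^{3/2}\log d+\sqrt d\log(1/\eps)))\cdot\log(1/\delta)$ queries.
\end{restatable}

Controlled queries are only used to find the global phase.

\subsection{Result 3: Learning nearly low-degree channels}
The exponent $\sqrt d$ comes from balancing two costs, and this balance is forced once the degree promise is slightly relaxed. Define the \emph{leakage} of a channel as
\[
\gamma(\Phi)=\sum_{|x|>d/2}\hPhi(x,x).
\]
It vanishes exactly when $\Phi$ has degree $d$.

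\begin{restatable}{theorem}{learnleaky}\label{theo:leaky}
Let $k=\lfloor d/2\rfloor$, let $m\in[k]$ and let $\ell=\lfloor k/m\rfloor$.
\begin{enumerate}
\item[$(i)$] For a universal constant $C$, the $n$-qubit channels with leakage at most $(\eps/d^d)^{Cm}$ can be $(\eps,\delta)$-learned with $n^{O(\ell)}(d^d/\eps)^{O(m)}\log(1/\delta)$ queries.
\item[$(ii)$] If $\eps\le(108k)^{-k}$, then $(\eps,1/3)$-learning the $n$-qubit channels with leakage at most $\eps^{2m}$ requires at least $\big(\binom n\ell-8\big)/(8n)$ queries.
\end{enumerate}
\end{restatable}

To compare the two parts, fix $d$, take $n=\lceil1/\eps\rceil$ and let $\eps\to0$. Consider the least $a\ge1$ such that $\eps^{-a}$ queries suffice to learn all channels with leakage at most $\eps^a$. Part $(i)$ with $m=\lceil\sqrt k\rceil$ gives $a=O(\sqrt d)$, and part $(ii)$ with $m=\lceil a/2\rceil$ gives $a=\Omega(\sqrt d)$.

\paragraph{Future directions.}
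Our results concern queries, and we claim no improvement in running time. Also, Theorem~\ref{theo:leaky}$(ii)$ says nothing about channels with zero leakage. For those, the best lower bound in terms of $d$ that we know of is $2^{\Omega(d)}$, from channels acting on $d/2$ qubits~\cite{BY}. We leave the following open.
\begin{question}
Can degree-$d$ channels be learned with $2^{O(d)}\,\mathrm{poly}(1/\eps)$ queries?
\end{question}

\section{Preliminaries}
We write $[n]=\{1,\dots,n\}$ and set $k=\lfloor d/2\rfloor\ge1$ for the rest of the paper. The Euclidean norm of a vector is $|\cdot|$, and the operator and Frobenius norms of a matrix are $\norm{\cdot}_{\op}$ and $\norm{\cdot}_F$. For subspaces $W\subseteq W'$, we denote by $W'\ominus W$ the orthogonal complement of $W$ in $W'$.

\subsection{Pauli analysis}
Let $\sigma_0=\Id$, let $\sigma_1,\sigma_2,\sigma_3$ be the Pauli matrices, and let $\sigma_x=\otimes_i\sigma_{x_i}$ and $\supp(x)=\{i:x_i\ne0\}$. An operator $K=\sum_x\widehat K(x)\sigma_x$ satisfies $|\widehat K|^2=\Tr[K^*K]/2^n$. We write $K^{\le k}$ for the sum of its terms with $|x|\le k$.

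Every channel has a Kraus representation $\Phi(\rho)=\sum_\mu K_\mu\rho K_\mu^*$ with $\sum_\mu K_\mu^*K_\mu=\Id$. Its coefficients are
\begin{equation}\label{eq:kraus}
\hPhi(x,y)=\sum_\mu\widehat K_\mu(x)\overline{\widehat K_\mu(y)}.
\end{equation}
Thus $\hPhi$ is a density matrix, and $\gamma(\Phi)=\sum_\mu\sum_{|x|>k}|\widehat K_\mu(x)|^2$. In particular, the Kraus operators of a degree-$d$ channel have degree at most $k$. The matrix $\hPhi$ is the Choi state of $\Phi$ written in the Bell basis~\cite[Lemma~8]{BY}, so one query prepares one copy of it. Hoeffding's inequality, applied to the Hermitian and anti-Hermitian parts of a matrix, gives the following.

\begin{fact}\label{fact:estimate}
Let $X$ be a known matrix with $\norm{X}_{\op}\le B$, and let $0<\zeta\le B$. Then $\Tr[\hPhi X]$ can be estimated within $\zeta$, with probability $1-\delta$, from $O((B/\zeta)^2\log(1/\delta))$ queries.
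\end{fact}

\subsection{Inequalities for polynomials}
A function $G$ on $\{-1,1\}^n$ with values in a Hilbert space has a multilinear expansion $G(a)=\sum_S\widehat G(S)a^S$. We write $\partial_i$ for the formal derivative in $a_i$, and $\partial_S=\prod_{i\in S}\partial_i$. The norms $\norm{G}_r$ are taken under the uniform measure. By Parseval's identity, $\partial_i$ is a contraction on $L_2$ and $\sum_i\norm{\partial_iG}_2^2\le\deg(G)\norm{G}_2^2$. Moreover,
\begin{equation}\label{eq:leibniz}
\E\big[\partial_S|G|^2\big]=\sum_{A\sqcup B=S}\E\langle\partial_AG,\partial_BG\rangle,
\end{equation}
because both sides equal the sum of $\langle\widehat G(X),\widehat G(Y)\rangle$ over the pairs with $X\triangle Y=S$.

\begin{fact}[Hypercontractivity {\cite[Theorems 9.21 and 9.22]{OD}}]\label{fact:hyper}
If $f:\{-1,1\}^n\to\mathbb R$ has degree at most $j$, then $\norm f_2\le e^j\norm f_1$, and $\norm f_r\le(r-1)^{j/2}\norm f_2$ for $r\ge2$.
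\end{fact}

We also need a standard multivariate form of Markov's inequality.

\begin{lemma}\label{lem:markov}
Let $\calB=-\calB$ be a convex subset of a real vector space. Let $\Psi$ be a polynomial map of degree at most $m$ with values in a Hilbert space, whose norm is at most $M$ on $\calB$. Then for all $h,z_1,\dots,z_r\in\calB$, the $r$-th derivative of $\Psi$ at $h$ in the directions $z_1,\dots,z_r$ has norm at most $(2m^2)^rM$.
\end{lemma}
\begin{proof}
A real polynomial $p$ of degree at most $m$ satisfies $|p'(0)|\le2m^2\max_{[0,1]}|p|$, by Markov's inequality. Testing against unit vectors extends this to vector-valued $p$. Restricting $\Psi$ to the segments from $h$ to $\pm z_1$, we find that its derivatives at $h$ in the directions $z_1-h$ and $-z_1-h$ have norm at most $2m^2M$. The derivative in the direction $z_1$ is half their difference. It is again a polynomial map of degree at most $m$ in $h$, so we can iterate.
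\end{proof}

\section{Learning low-degree quantum channels}
In this section we prove Theorem~\ref{theo:channels}. In Sections~\ref{sec:seminorm} and~\ref{sec:structure}, $\Phi$ is an arbitrary channel with leakage $\gamma$, so that the results also apply to Theorem~\ref{theo:leaky}. We fix a set of qubits $Q\subseteq[n]$ and commuting variables $u_t,v_t$ indexed by $t=(i,c)\in I=Q\times\{1,2,3\}$. For $A\subseteq I$ we let $u_A=\prod_{t\in A}u_t$, and for a Pauli string with $\supp(x)\subseteq Q$ we let $u_x=\prod_{i\in\supp(x)}u_{i,x_i}$.

\subsection{A seminorm attached to a channel}\label{sec:seminorm}
\paragraph{From channels to vector-valued polynomials.}
As in~\cite{HCP,VZ,ADEP}, we pass to commuting variables through products of Pauli eigenstates. We keep the whole output vector, since we need the equality $\sum_\mu K_\mu^*K_\mu=\Id$ and not only a norm bound.

For $s\in\{1,2,3\}$ and $a\in\{-1,1\}$, the triple $(\sigma_{s+1},a\sigma_{s+2},a\sigma_s)$, with indices taken cyclically in $\{1,2,3\}$, multiplies like $(\sigma_1,\sigma_2,\sigma_3)$. Hence there is a one-qubit unitary $V_{s,a}$ with
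\[
V_{s,a}^*\sigma_{s+1}V_{s,a}=\sigma_1,\qquad V_{s,a}^*\sigma_{s+2}V_{s,a}=a\sigma_2,\qquad V_{s,a}^*\sigma_sV_{s,a}=a\sigma_3.
\]
For $s\in\{1,2,3\}^n$ and $a\in\{-1,1\}^n$, let $V_{s,a}=\otimes_iV_{s_i,a_i}$. For an operator $K$, define
\[
F_K(s,a)=V_{s,a}^*KV_{s,a}|0^n\rangle .
\]
For each fixed $s$, the degree of $F_K$ in $a$ is at most the degree of $K$. The vectors $V_{s,a}|0^n\rangle$ form an orthonormal basis as $a$ varies, so $\E_a|F_K(s,a)|^2=|\widehat K|^2$. Finally,
\begin{equation}\label{eq:firstcoordinate}
\langle0^n|F_K(s,a)=\sum_{S\subseteq[n]}\widehat K(s_S)\,a^S,
\end{equation}
where $s_S$ is the string that equals $s$ on $S$ and $0$ elsewhere.

Let $F=\bigoplus_\mu F_{K_\mu^{\le k}}$ and $\Gamma=|F|^2$. They have degree at most $k$ and $2k$ in $a$. The untruncated vector $F'=\bigoplus_\mu F_{K_\mu}$ has norm $1$ at every point. For every $s$ we have $\E_a|F-F'|^2=\gamma$ and $\E_a|F|^2\le1$, so $\E_a|\Gamma-1|\le2\sqrt\gamma$ by Cauchy-Schwarz. Fact~\ref{fact:hyper} then gives
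\begin{equation}\label{eq:Gamma}
\norm{\Gamma-1}_2\le2e^{2k}\sqrt\gamma .
\end{equation}

\paragraph{The seminorm.}
We add a third uniformly distributed variable $\xi\in\{-1,1\}^n$, on which $F$ does not depend. On functions of $(s,a,\xi)$ we define the commuting operators
\[
D_{i,c}=3\cdot\mathbf 1[s_i=c]\,\partial_i,\qquad b_{i,c}=(1+\xi_i)D_{i,c},\qquad(i,c)\in I,
\]
where $\partial_i$ acts on $a_i$. The product of two such operators with the same $i$ is zero. If $G$ has degree at most $j$ in $a$, then
\begin{equation}\label{eq:column}
\sum_{t\in I}\norm{D_tG}_2^2\le9j\norm G_2^2,\qquad\sum_{t\in I}\norm{b_tG}_2^2\le36j\norm G_2^2 .
\end{equation}

\begin{dfn}
For real polynomials $p,q$ in the variables indexed by $I$, let
\[
\norm p_\Phi=\norm{p(b)F}_2,\qquad\beta\big(p(u)q(v)\big)=\Re\,\E\big\langle(p(b)F)(s,a,\xi),\,(q(b)F)(s,a,-\xi)\big\rangle,
\]
and extend $\beta$ linearly to polynomials in $(u,v)$.
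\end{dfn}

Monomials in $b$ of degree greater than $k$ annihilate $F$. Both definitions therefore extend to formal power series, and all the sums below have finitely many non-zero terms. The purpose of $\xi$ is to make $\beta$ vanish when $u$ and $v$ use the same qubit.

\begin{lemma}\label{lem:properties}
For all real power series $p,q$ the following hold.
\begin{enumerate}
\item[(a)] $\norm1_\Phi\le1$, and $\sum_{|A|=j}\norm{u_Ap}_\Phi^2\le(36k)^j\norm p_\Phi^2$ for every $j\ge1$.
\item[(b)] If $g$ is a real vector supported on strings with $\supp(x)\subseteq Q$ and $|x|\le k$, then $g^{\mathsf T}\hPhi g\le\norm{\sum_xg_xu_x}_\Phi^2$.
\item[(c)] $|\beta(p(u)q(v))|\le\norm p_\Phi\norm q_\Phi$, and $\norm p_\Phi^2\le\beta(p(u)p(v))+18\sum_{t\in I}\norm{\partial p/\partial u_t}_\Phi^2$.
\item[(d)] $\beta(p(u+v))=\E[p(D)\Gamma]$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows from $\norm F_2\le1$ and from iterating~\eqref{eq:column}.

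For (b), let $p=\sum_xg_xu_x$. By~\eqref{eq:firstcoordinate}, the $|0^n\rangle$ coordinate in block $\mu$ of $\E[p(b)F]$ equals $\sum_xg_x\widehat K_\mu(x)$. By~\eqref{eq:kraus} we get $g^{\mathsf T}\hPhi g\le|\E[p(b)F]|^2\le\norm p_\Phi^2$.

The first claim of (c) is Cauchy-Schwarz. For the second, expand $G=p(b)F=\sum_S\xi^SG_S(s,a)$. Then
\[
\norm p_\Phi^2-\beta(p(u)p(v))=2\sum_{|S|\text{ odd}}\norm{G_S}_2^2\le2\sum_{i\in Q}\norm{\partial G/\partial\xi_i}_2^2 .
\]
A monomial of $p$ with two variables of qubit $i$, equal or not, does not contribute to $G$. Together with $D_{i,c}b_{i,c'}=0$, this gives
\[
\frac{\partial G}{\partial\xi_i}=\sum_{c=1}^3D_{i,c}\,\frac{\partial p}{\partial u_{i,c}}(b)F .
\]
The three summands are supported on different values of $s_i$, and $D_{i,c}$ has norm at most $3$. The squared norm of the sum is thus at most $9\sum_c\norm{\partial p/\partial u_{i,c}}_\Phi^2$, which proves (c).

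It suffices to prove (d) for a monomial $p$. Suppose first that $p$ has two variables of some qubit $i$. Then $p(D)=0$. In each term of $p(u+v)$, either both variables fall on the same side, where $b_{i,c}b_{i,c'}=0$, or they fall on opposite sides and produce the factor $(1+\xi_i)(1-\xi_i)=0$. So both sides of (d) vanish. Otherwise $p=u_x$ for a string $x$, with support $S$ say. Averaging over $\xi$ and using~\eqref{eq:leibniz},
\[
\beta(p(u+v))=\Re\,\E_s\Big[3^{|S|}\mathbf 1[s_S=x]\sum_{A\sqcup B=S}\E_a\langle\partial_AF,\partial_BF\rangle\Big]=\E[p(D)\Gamma].\qedhere
\]
\end{proof}

\subsection{The product structure theorem}\label{sec:structure}
Let $\calP_j$ be the real span of the monomials $u_A$ with $A\subseteq I$ and $|A|=j$. We declare these monomials orthonormal and write $\norm{\cdot}_2$ for the resulting norm. For $p\in\calP_r$ and $q\in\calP_{j-r}$, let $p\star q\in\calP_j$ be the multilinear part of $pq$. Given subspaces $W_j\subseteq\calP_j$ for $j\in[k]$, define
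\[
W_j^+=W_j+\operatorname{span}\{p\star q:\ p\in W_r,\ q\in W_{j-r},\ 0<r<j\}.
\]
We set $w=400k^3$, and for $h=\sum_{j\in[k]}h_j$ with $h_j\in\calP_j$ we let
\[
\norm h_w=\sum_{j\in[k]}w^j\norm{h_j}_2 .
\]
Since $w^2\ge36k$, Cauchy-Schwarz together with Lemma~\ref{lem:properties}(a) and~\eqref{eq:column} shows that
\begin{equation}\label{eq:module}
\norm{hp}_\Phi\le\norm h_w\norm p_\Phi\qquad\text{and}\qquad\norm{h(D)G}_2\le\norm h_w\norm G_2
\end{equation}
for every power series $p$ and every $G$ of degree at most $2k$ in $a$.

\begin{theorem}[Product structure theorem]\label{theo:structure}
Let $m\in[k]$, $\ell=\lfloor k/m\rfloor$ and $\Lambda\ge1$, and assume that $2e^{2k}\sqrt\gamma\le\Lambda^{-2m}$. Let $W_j\subseteq\calP_j$ be subspaces such that $W_j=\calP_j$ for $j\le\ell$ and
\begin{equation}\label{eq:saturated}
\norm y_\Phi\le\tfrac13\Lambda^{-m}\norm y_2\qquad\text{for all }j\in[k],\ y\in W_j^+\ominus W_j .
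\end{equation}
Then
\[
\norm z_\Phi\le\frac{12m^2w^k}{\Lambda}\norm z_2\qquad\text{for all }j\in[k],\ z\in\calP_j\ominus W_j .
\]
\end{theorem}
\begin{proof}
Let
\[
Z=\bigoplus_{j\in[k]}(\calP_j\ominus W_j),\qquad\calB=\{h\in Z:\norm h_w\le\Lambda\},\qquad M=\max_{h\in\calB}\norm{e^h}_\Phi .
\]
Every monomial of $h\in Z$ has degree at least $\ell+1>k/m$. Hence $h\mapsto e^{h(b)}F$ is a polynomial map of degree less than $m$ on $Z$. Its derivative in the directions $z_1,\dots,z_r$ is $(z_1\cdots z_re^h)(b)F$, so Lemma~\ref{lem:markov} gives
\begin{equation}\label{eq:derivatives}
\norm{z_1\cdots z_re^h}_\Phi\le M\prod_{i=1}^r\frac{2m^2\norm{z_i}_w}{\Lambda}\qquad\text{for all }h\in\calB,\ z_1,\dots,z_r\in Z .
\end{equation}
By the case $h=0$, $r=1$, it is enough to prove that $M\le6$. We do this in four steps.

\medskip\noindent\emph{Step 1: Making the maximizer orthogonal to products.}
Let $h_*\in\calB$ attain $M$. Write $h_*=h+y$, where $h_j\in\calP_j\ominus W_j^+$ and $y_j\in W_j^+\ominus W_j$. Both $h$ and $y$ lie in $\calB$, and $\norm y_\Phi\le\Lambda^{1-m}/3$ by~\eqref{eq:saturated}. Since $h_*^r-h^r=y\sum_{i=0}^{r-1}h_*^ih^{r-1-i}$, inequality~\eqref{eq:module} gives
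\[
\norm{e^{h_*}-e^h}_\Phi\le\sum_{r=1}^m\frac{r\Lambda^{r-1}}{r!}\norm y_\Phi\le\frac e3<1 .
\]
Therefore
\begin{equation}\label{eq:step1}
M\le\norm{e^h}_\Phi+1 .
\end{equation}
We keep this $h$ for the rest of the proof.

\medskip\noindent\emph{Step 2: Splitting $h$.}
As $h$ is multilinear, $h(u+v)=h(u)+h(v)+\sum_j\sum_{0<r<j}H_{j,r}$, where $H_{j,r}\in\calP_r\otimes\calP_{j-r}$ is the part of $h_j(u+v)$ of degree $r$ in $u$. Comparing coefficients shows that
\[
\norm{H_{j,r}}_2^2=\binom jr\norm{h_j}_2^2,\qquad\langle H_{j,r},p\otimes q\rangle=\langle h_j,p\star q\rangle .
\]
Let $P_r$ be the orthogonal projection onto $W_r$. Because $h_j\perp W_j^+$, we have $(P_r\otimes P_{j-r})H_{j,r}=0$, and so
\[
H_{j,r}=(P_r^\perp\otimes\Id)H_{j,r}+(P_r\otimes P_{j-r}^\perp)H_{j,r}.
\]
We expand the first summand in the monomials $v_B$ and the second in the monomials $u_A$. This yields
\begin{equation}\label{eq:split}
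h(u+v)=h(u)+h(v)+R+R',\qquad R=\sum_{B\ne\emptyset}z_B(u)\,v_B,\qquad R'=\sum_{A\ne\emptyset}u_A\,z'_A(v),
\end{equation}
with all $z_B$ and $z'_A$ in $Z$. When $|B|=\nu$, the contribution of $h_j$ to $z_B$ has degree $j-\nu$. By Minkowski's inequality and $\binom j\nu\le k^\nu$,
\begin{equation}\label{eq:pieces}
\Big(\sum_{|B|=\nu}\norm{z_B}_w^2\Big)^{1/2}\le\sum_jw^{j-\nu}k^{\nu/2}\norm{h_j}_2\le\Big(\frac{\sqrt k}w\Big)^\nu\Lambda .
\end{equation}
The same bound holds for the $z'_A$. Put $\kappa=\sqrt{72k}$ and $\theta=12k/w$. Summing a geometric series, we obtain
\begin{equation}\label{eq:pieces2}
\sum_{B\ne\emptyset}\kappa^{2|B|}\norm{z_B}_w^2\le\theta^2\Lambda^2,\qquad\sum_{A\ne\emptyset}\kappa^{2|A|}\norm{z'_A}_w^2\le\theta^2\Lambda^2 .
\end{equation}
Note also that $H_{j,j-1}=\sum_t(\partial h_j/\partial u_t)\,v_t$. Since $W_1=\calP_1$, we have $P_1^\perp=0$ and $h_1=0$. It follows that $\partial h/\partial u_t=z_{\{t\}}$.

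\medskip\noindent\emph{Step 3: Bounding the mixed terms.}
By~\eqref{eq:split},
\begin{equation}\label{eq:expansion}
\beta\big(e^{h(u+v)}\big)=\sum_{r,r'\ge0}\frac{T_{r,r'}}{r!\,r'!},\qquad T_{r,r'}=\beta\big(R^r(R')^{r'}e^{h(u)}e^{h(v)}\big).
\end{equation}
Expanding the powers gives $T_{r,r'}=\sum_\omega\beta(p_\omega(u)q_\omega(v))$. Here $\omega=(B_1,\dots,B_r,A_1,\dots,A_{r'})$ ranges over tuples of non-empty subsets of $I$, and
\[
p_\omega=e^h\prod_{i\le r}\kappa^{|B_i|}z_{B_i}\prod_{i\le r'}\kappa^{-|A_i|}u_{A_i},\qquad q_\omega=e^h\prod_{i\le r}\kappa^{-|B_i|}u_{B_i}\prod_{i\le r'}\kappa^{|A_i|}z'_{A_i}.
\]
Lemma~\ref{lem:properties}(a) implies that $\sum_{A\ne\emptyset}\kappa^{-2|A|}\norm{u_Ap}_\Phi^2\le\sum_{j\ge1}2^{-j}\norm p_\Phi^2=\norm p_\Phi^2$ for every $p$. We use this to sum over $A_1,\dots,A_{r'}$, and then apply~\eqref{eq:derivatives} and~\eqref{eq:pieces2}:
\[
\sum_\omega\norm{p_\omega}_\Phi^2\le\sum_{B_1,\dots,B_r}\Big\lVert e^h\prod_{i\le r}\kappa^{|B_i|}z_{B_i}\Big\rVert_\Phi^2\le M^2(2m^2\theta)^{2r}.
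\]
In the same way, $\sum_\omega\norm{q_\omega}_\Phi^2\le M^2(2m^2\theta)^{2r'}$. By Lemma~\ref{lem:properties}(c) and Cauchy-Schwarz, $|T_{r,r'}|\le M^2(2m^2\theta)^{r+r'}$. Since $4m^2\theta\le48k^3/w=0.12$, equation~\eqref{eq:expansion} gives
\begin{equation}\label{eq:step3}
T_{0,0}\le\beta\big(e^{h(u+v)}\big)+(e^{0.12}-1)M^2\le\beta\big(e^{h(u+v)}\big)+0.13\,M^2 .
\end{equation}

\medskip\noindent\emph{Step 4: Using trace preservation.}
The operator $h(D)$ annihilates constants, and $h(D)^{2m}$ annihilates every function of degree at most $2k$ in $a$. By Lemma~\ref{lem:properties}(d), \eqref{eq:module}, \eqref{eq:Gamma} and the assumption on $\gamma$,
\[
\beta\big(e^{h(u+v)}\big)=1+\E\big[e^{h(D)}(\Gamma-1)\big]\le1+\sum_{r<2m}\frac{\Lambda^r}{r!}\Lambda^{-2m}\le4 .
\]
Next, $\partial e^h/\partial u_t=z_{\{t\}}e^h$. So~\eqref{eq:derivatives} and~\eqref{eq:pieces} give
\[
18\sum_t\norm{\partial e^h/\partial u_t}_\Phi^2\le\frac{72m^4k}{w^2}M^2\le0.01\,M^2 .
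\]
Combining these two bounds with Lemma~\ref{lem:properties}(c) and~\eqref{eq:step3}, we find $\norm{e^h}_\Phi^2\le4+M^2/4$. Hence $\norm{e^h}_\Phi\le2+M/2$. By~\eqref{eq:step1}, $M\le3+M/2$, that is, $M\le6$.
\end{proof}

\subsection{Finding the relevant qubits}
To remove the dependence on $n$ we need a small set $Q$. The next lemma is a channel version of the junta theorem of Dinur, Friedgut, Kindler and O'Donnell~\cite{DFKO}. Its proof combines the reduction of~\cite{VZ} with the use of Markov's inequality to bound $L_1$ influences, as in~\cite{FHKL}. Let $\pi_i=\sum_{x:x_i\ne0}\hPhi(x,x)$.

\begin{lemma}\label{lem:junta}
Let $\Phi$ have degree $d$, and suppose that $Q$ contains every $i$ with $\pi_i\ge\tau$. Let $\Pi$ be the coordinate projection onto the strings with $\supp(x)\not\subseteq Q$. Then $\norm{\Pi\hPhi\Pi}_{\op}\le4k^2(3e)^k\sqrt\tau$.
\end{lemma}
\begin{proof}
By~\eqref{eq:kraus}, $\norm{\Pi\hPhi\Pi}_{\op}=|\Pi\widehat K|^2$ for some $K=\sum_\mu\lambda_\mu K_\mu$ with $\sum_\mu|\lambda_\mu|^2=1$. The operator $K$ has degree at most $k$, and Cauchy-Schwarz gives $\norm K_{\op}\le1$ and $|\widehat K(x)|^2\le\hPhi(x,x)$. In particular, $J_i:=\sum_{x:x_i\ne0}|\widehat K(x)|^2\le\pi_i$. For $y\in[-1,1]^{3n}$, let
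\[
f(y)=\Tr\Big[K\bigotimes_{i\in[n]}\frac12\Big(\Id+\frac13\sum_{c=1}^3y_{i,c}\sigma_c\Big)\Big]=\sum_x3^{-|x|}\widehat K(x)\prod_{i\in\supp(x)}y_{i,x_i}.
\]
The tensor product is a state, so $|f|\le1$. We apply Lemma~\ref{lem:markov} to $\Re f$ on the cube, taking as direction the vector of signs of the gradient. This gives $\sum_t|\partial_t\Re f(y)|\le2k^2$ for every $y$. Averaging over $y\in\{-1,1\}^{3n}$ and using Fact~\ref{fact:hyper}, we get $\sum_t\norm{\partial_t\Re f}_2\le2k^2e^k$. The same holds for $\Im f$. Since $\sqrt{J_i}\le3^k\sum_c\norm{\partial_{i,c}f}_2$, we conclude that
\[
|\Pi\widehat K|^2\le\sum_{i\notin Q}J_i\le\sqrt\tau\sum_i\sqrt{J_i}\le4k^2(3e)^k\sqrt\tau .\qedhere
\]
\end{proof}

\subsection{The learning algorithm}
We can now prove our main result, whose statement we recall.
\learnchannels*

\begin{proof}
It suffices to succeed with probability $0.9$. Indeed, one can then do $O(\log(1/\delta))$ independent runs with error $\eps/3$, and return an output that is within $2\eps/3$ of more than half of the outputs.

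The algorithm has a parameter $m\in[k]$, which we choose at the end. Let $\ell=\lfloor k/m\rfloor$ and
\[
\alpha=\frac{\eps}{4\sqrt k},\quad\tau=\frac{\alpha^4}{16k^4(3e)^{2k}},\quad\Lambda=\frac{12m^2w^k}{\alpha},\quad\eta=\frac{\Lambda^{-m}}3,\quad N=\Big\lfloor\frac{4k(36k)^k}{\eta^2}\Big\rfloor .
\]
For $p\in\calP_j$, let $\vec p$ be the vector indexed by Pauli strings whose entry at $x$ is the coefficient of $u_x$ in $p$ if $\supp(x)\subseteq Q$, and zero otherwise.

\begin{algorithm}[H]
\caption{Learning low-degree channels by closing under products}\label{algo:main}
\textbf{Input}: Query access to $\Phi$, the degree $d$, the error $\eps$ and $m\in[k]$
\begin{algorithmic}[1]
\State Draw $\lceil\tau^{-1}\ln(100k/\tau)\rceil$ samples from $(\hPhi(x,x))_x$, and let $Q$ be the union of their supports
\State Let $W_j=\calP_j$ for $j\le\ell$, and $W_j=\{0\}$ for $\ell<j\le k$
\For{at most $N+1$ rounds}
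\State For each $j$, estimate the quadratic form $\norm{\cdot}_\Phi^2$ on $W_j^+\ominus W_j$ within $\eta^2/4$ in operator norm
\If{some estimate has a unit eigenvector $y$ with eigenvalue at least $\eta^2/2$}
\State Add one such $y$ to the corresponding $W_j$
\Else\ leave the loop
\EndIf
\EndFor
\State Let $P$ project onto the complex span of the basis vector of $0^n$ and all $\vec p$ with $p\in\bigcup_jW_j$
\State Estimate $P\hPhi P$ within $\eps/3$ in Frobenius norm
\end{algorithmic}
\textbf{Output}: The superoperator whose coefficient matrix is this estimate
\end{algorithm}

\noindent\emph{Number of queries.}
Throughout the algorithm, $\sum_j\dim W_j\le\Delta:=(3|Q|+1)^\ell+N+1$, and so $\sum_j\dim W_j^+\le2\Delta^2$. For a unit vector $y\in\calP_j$, consider the linear map $L_y:\widehat K\mapsto y(b)F_{K^{\le k}}$. It does not depend on $\Phi$, and its norm is at most $(36k)^{k/2}$ by~\eqref{eq:column}. By~\eqref{eq:kraus}, the matrix entry of the form $\norm{\cdot}_\Phi^2$ at a pair $y,y'$ is
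\[
\Re\sum_\mu\langle L_y\widehat K_\mu,L_{y'}\widehat K_\mu\rangle=\Re\Tr[\hPhi L_y^*L_{y'}].
\]
So the quadratic forms can be estimated entry by entry in orthonormal bases, using Fact~\ref{fact:estimate}. The same is true for $P\hPhi P$, as $P$ has rank at most $\Delta+1$. The quantities $(36k)^k$, $1/\eta$ and $1/\eps$ are all at most $\Delta$. Hence $\Delta^{O(1)}$ queries make all estimates accurate with probability at least $0.99$.

The first step uses $(2^k/\eps)^{O(1)}$ queries. Each sample has weight at most $k$, so $|Q|\le(2^k/\eps)^{O(1)}$. Also, $N\le(d^d/\eps)^{O(m)}$. We choose $m=\lceil\sqrt k\rceil$, so that $\ell\le\sqrt k$. The total number of queries is then $(d^d/\eps)^{O(\sqrt d)}$, as claimed.

\medskip\noindent\emph{Correctness.}
Since $\sum_i\pi_i\le k$, at most $k/\tau$ qubits have $\pi_i\ge\tau$. Each of them is missed by $Q$ with probability at most $\tau/(100k)$. So with probability at least $0.98$, the set $Q$ contains all of them and all estimates are accurate. We assume this from now on.

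The vectors that the loop adds to $W_j$ are orthonormal, and each satisfies $\norm y_\Phi^2\ge\eta^2/4$. By Lemma~\ref{lem:properties}(a), the trace of $\norm{\cdot}_\Phi^2$ on $\calP_j$ is at most $(36k)^k$. Hence at most $N$ vectors are added in total, and the loop ends because every estimated eigenvalue is below $\eta^2/2$. At that point~\eqref{eq:saturated} holds. As $\gamma=0$, Theorem~\ref{theo:structure} gives
\begin{equation}\label{eq:light}
\norm z_\Phi\le\alpha\norm z_2\qquad\text{for all }j\in[k],\ z\in\calP_j\ominus W_j .
\end{equation}

Let $g$ be a vector with $Pg=0$, so that its entry at $0^n$ is zero. Write $g=g'+\sum_{j\in[k]}g_j$, where $g_j$ is the restriction of $g$ to the strings with $|x|=j$ and $\supp(x)\subseteq Q$. For $p\in W_j$, the vector $\vec p$ is real and supported on those same strings, so it is orthogonal to $\Re g_j$ and to $\Im g_j$. This means that $\sum_x(\Re g_j)_xu_x$ and $\sum_x(\Im g_j)_xu_x$ belong to $\calP_j\ominus W_j$. By Lemma~\ref{lem:properties}(b) and~\eqref{eq:light},
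\[
|\hPhi^{1/2}\Re g_j|\le\alpha|\Re g_j|,\qquad|\hPhi^{1/2}\Im g_j|\le\alpha|\Im g_j| .
\]
The remainder $g'$ is supported on strings with $|x|>k$, on which $\hPhi$ vanishes, and on strings with $\supp(x)\not\subseteq Q$. Lemma~\ref{lem:junta} and the choice of $\tau$ give
\begin{equation}\label{eq:remainder}
|\hPhi^{1/2}g'|\le\alpha|g'| .
\end{equation}
Adding these $2k+1$ bounds and using Cauchy-Schwarz, we get $\norm{\hPhi^{1/2}P^\perp}_{\op}^2\le3k\alpha^2$. Therefore
\[
\norm{\hPhi-P\hPhi P}_F^2=\norm{P^\perp\hPhi}_F^2+\norm{P\hPhi P^\perp}_F^2\le2\norm{\hPhi^{1/2}P^\perp}_{\op}^2\Tr[\hPhi]\le6k\alpha^2=\frac{3\eps^2}8 .
\]
The output is thus within $(\sqrt{3/8}+1/3)\eps<\eps$ of $\Phi$.
\end{proof}

\section{Learning low-degree quantum unitaries}
We now deduce the result for unitaries from the one for channels.
\learnunitaries*

\begin{proof}
The channel $\rho\mapsto U\rho U^*$ has degree $2d$ and coefficient matrix $\widehat U\widehat U^*$, where $\widehat U$ is a unit vector. Theorem~\ref{theo:channels} provides, with probability $1-\delta/2$, a matrix $X$ with $\norm{X-\widehat U\widehat U^*}_F\le\eps/10$. Let $\psi$ be a unit vector that minimizes $\norm{X-\psi\psi^*}_F$, and let $\lambda=\psi^*\widehat U$. Then
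\[
|\widehat U-\lambda\psi|=\sqrt{1-|\lambda|^2}\le\norm{\psi\psi^*-\widehat U\widehat U^*}_F\le\eps/5 .
\]
It remains to estimate $\lambda$. Apply controlled-$U$ to a control qubit in the state $|+\rangle$ and to one half of $n$ EPR pairs. In the Bell basis, the resulting state is $(|0\rangle|0^n\rangle+|1\rangle|\widehat U\rangle)/\sqrt2$. The operator $|0\rangle\langle1|\otimes|0^n\rangle\langle\psi|$ has expectation $\lambda/2$ in this state. Measuring its Hermitian and anti-Hermitian parts $O(\eps^{-2}\log(1/\delta))$ times gives $\lambda'$ with $|\lambda-\lambda'|\le\eps/2$, with probability $1-\delta/2$. The operator $\lambda'\sum_x\psi_x\sigma_x$ is then within $\eps$ of $U$.
\end{proof}

\section{Learning nearly low-degree channels}
Finally, we prove the trade-off between leakage and number of queries.
\learnleaky*

\begin{proof}
For $(i)$, we run Algorithm~\ref{algo:main} with the given $m$, replacing its first step by $Q=[n]$. The number of queries is $\Delta^{O(1)}=n^{O(\ell)}(d^d/\eps)^{O(m)}$. Since $\Lambda=(d^d/\eps)^{O(1)}$, a large enough $C$ ensures that $2e^{2k}\sqrt\gamma\le\Lambda^{-2m}$ and $\gamma\le\alpha^2$. The first inequality allows us to apply Theorem~\ref{theo:structure}, so~\eqref{eq:light} holds. The vector $g'$ is now supported on the strings with $|x|>k$, where the trace of $\hPhi$ is $\gamma$, so the second inequality gives~\eqref{eq:remainder}. The rest of the proof of Theorem~\ref{theo:channels} is unchanged.

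For $(ii)$, let $L=\binom n\ell$, which we may assume is larger than $8$. Consider the homogeneous degree-$\ell$ functions $f:\{-1,1\}^n\to\mathbb R$ whose $L$ coefficients are all $\pm L^{-1/2}$. A Hamming ball of radius $L/4$ contains at most an $e^{-L/8}$ fraction of the sign patterns. A greedy choice therefore gives a family $\mathcal F$ of at least $e^{L/8}$ such functions, with $\norm{f-f'}_2\ge1$ for distinct members. Put $\vartheta=6\eps$. Let $U_f$ be the diagonal unitary with entries $e^{i\vartheta f(a)}$, and let $\Phi_f$ be its channel. The Pauli coefficients of $U_f$ are the Fourier coefficients of $e^{i\vartheta f}$.

We first bound the leakage. The Taylor polynomial $\sum_{r\le m}(i\vartheta f)^r/r!$ has degree at most $k$, and it differs from $e^{i\vartheta f}$ by at most $|\vartheta f|^{m+1}$ pointwise. By Fact~\ref{fact:hyper},
\[
\gamma(\Phi_f)\le\vartheta^{2m+2}\norm f_{2m+2}^{2m+2}\le(6\eps)^{2m+2}(2m+1)^{\ell(m+1)}\le(108k)^{2k}\eps^{2m+2}\le\eps^{2m}.
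\]

Next we show that these channels are far apart. By Fact~\ref{fact:hyper}, $\norm{e^{i\vartheta f}-1-i\vartheta f}_2\le\vartheta^23^\ell/2$. Since $\E f=0$, we also have $|\widehat U_f(0^n)-1|\le\vartheta^2/2$. The column of $\hPhi_f$ indexed by $0^n$ is $\overline{\widehat U_f(0^n)}\,\widehat U_f$. It is therefore within $\vartheta^23^\ell\le\vartheta/6$ of the coefficient vector of $1+i\vartheta f$. For distinct $f,f'\in\mathcal F$ this gives $\norm{\Phi_f-\Phi_{f'}}_2\ge2\vartheta/3=4\eps$. So a learner identifies $f\in\mathcal F$ with probability at least $2/3$.

We finish with a standard dimension count, as in~\cite{FGGS}. Purify a learner that makes $T$ queries. Its final state is a vector-valued homogeneous polynomial of degree $T$ in the $2^n$ diagonal entries of $U_f$. It thus lies in a subspace of dimension at most $2^{nT}$ that does not depend on $f$. No measurement identifies one out of $|\mathcal F|$ states in such a subspace with average probability greater than $2^{nT}/|\mathcal F|$. Hence $2^{nT}\ge\frac23e^{L/8}$, which implies $T\ge(L-8)/(8n)$.
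\end{proof}

\end{document}
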